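\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{definition}{\bf Definition}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\def\nul{{\rm null}}
\def\diag{{\rm diag}}
\def\rank{{\rm rank}}

\begin{document}
\title{\bf Finite termination of the modified generalized shift-splitting method
for nonsymmetric saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The modified generalized shift-splitting (MGSS) method
depends on two symmetric positive definite shift matrices. We ask how few steps it
needs, in exact arithmetic, when these matrices are chosen in the best way. The
problems considered are real and consistent, possibly singular, with a nonsymmetric
positive definite $(1,1)$-block $A$, a constraint block $B\neq0$ and a zero
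$(2,2)$-block. Explicit shifts are given for which the stationary iteration reaches
a solution in at most six steps, so the optimal semi-convergence factor is always
zero. For the preconditioned GMRES method the least number of steps that suffices
for all right-hand sides is found exactly. It is two if $A^{-1}B^T=A^{-T}B^T$,
three if this fails but $BA^{-1}B^T$ is symmetric, and four otherwise. The same
numbers are optimal for symmetric positive definite block diagonal preconditioners.
The three- and four-step shifts are obtained from a topological existence argument.

\section{Introduction}
We are concerned with the saddle point problem
\begin{equation}\label{eq1}
\mathcal{A}u\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=b .
\end{equation}
Throughout, $A\in\mathbb{R}^{n\times n}$ is positive definite, meaning that
$x^TAx>0$ for all real $x\neq0$, and need not be symmetric. The matrix
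$B\in\mathbb{R}^{m\times n}$ has rank $r\geqslant1$, and the system is consistent.
It is singular when $r<m$, as happens for the Oseen equations of an enclosed flow.
We refer to \cite{BGL} for background.

Bai et al.\ in \cite{BYS} introduced the shift-splitting of a non-Hermitian positive
definite matrix, and Cao et al.\ in \cite{CDN} applied it to saddle point problems.
The generalized shift-splitting (GSS) method, which has two scalar shifts, was
analysed for nonsymmetric $A$ in \cite{CLY} and for singular problems in \cite{CM}.
Matrix shifts were considered by Zheng and Lu in \cite{ZL} for symmetric $A$.
Salkuyeh and Rahimian in \cite{SR} studied the MGSS method
\begin{equation}\label{mgss}
(\Omega+\mathcal{A})u^{(k+1)}=(\Omega-\mathcal{A})u^{(k)}+2b,\qquad
\Omega=\begin{pmatrix}H&0\\0&Q\end{pmatrix},
\end{equation}
where $H$ and $Q$ are symmetric positive definite (SPD). They proved that it is
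semi-convergent for every such pair, and used
$\mathcal{M}=\frac12(\Omega+\mathcal{A})$ as a preconditioner for GMRES. They
pointed out that the preconditioned spectrum is hard to describe for a general $H$.
Besides a disk containing it, they described it in the limit $H\to0$ and bounded it
for symmetric $A$. Convergence results and eigenvalue bounds for later variants can
be found in \cite{HWXC,AK}.

These works analyse the method for given shifts. We fix the problem and ask what
the best shifts achieve. The model for such a question is the theorem of Murphy,
Golub and Wathen \cite{MGW}. For $B$ of full row rank, it says that GMRES with the
preconditioner $\diag(A,S)$, where
\[
S=BA^{-1}B^T,
\]
ends in at most three steps (see also \cite{SO}). For nonsymmetric $A$ this
preconditioner is not SPD, and so it cannot serve as a shift. For symmetric $A$ and
shifts $H=\alpha A$, the preconditioned matrix splits into blocks of order at most
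two, as in Fischer et al.\ \cite{FRSW}, and finite termination is then elementary.
For nonsymmetric $A$, Chen and Greif in \cite{CG} proved GMRES bounds that are
independent of the dimension, for block preconditioners and a small skew-symmetric
part. Without the constraint block, our question belongs to the study of spectral
variation under congruence by Horn and Steinberg \cite{HS} and by Furtado and
Johnson \cite{FJ}. We know of no earlier result in which SPD block diagonal shifts
or preconditioners give termination for \eqref{eq1}, with general nonsymmetric $A$,
in a number of steps independent of the dimension.

In this paper we show that such shifts always exist. Let $d_*$ and $s_*$ be the
least numbers of steps that a choice of $\Omega$ can guarantee, in exact arithmetic,
for the preconditioned GMRES method and for the iteration \eqref{mgss},
respectively. Our results are as follows.
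\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & $d_*$ & $s_*$\\ \hline
$A^{-1}B^T=A^{-T}B^T$ & $2$ & $2$\\
$A^{-1}B^T\neq A^{-T}B^T$ and $S=S^T$ & $3$ & $3\leqslant s_*\leqslant4$\\
$S\neq S^T$ & $4$ & $4\leqslant s_*\leqslant6$\\ \hline
\end{tabular}
\end{center}
The values of $d_*$ are also the optimal counts when $\Omega$ itself is the
preconditioner. Thus, when $S\neq S^T$, requiring the block diagonal preconditioner
to be SPD costs exactly one step more than the bound of \cite{MGW}, however large
the skew-symmetric part of $A$ is. Four steps of \eqref{mgss} also suffice if it
alternates between a suitable shift and a scalar multiple of it. Like the
preconditioner of \cite{MGW}, these shifts are ideal ones. They are dense in
general, and we make no claim about their cost.

For a square matrix $M$ we write $M_s=\frac12(M+M^T)$. The symbol $\|\cdot\|$
denotes the 2-norm, and $\preceq$ is the usual order on symmetric matrices. If $M$
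is positive definite, then so is $M^{-1}$, and
\begin{equation}\label{inv}
(M^{-1})_s=M^{-1}M_sM^{-T},\qquad \|M^{-1}\|\leqslant1/\lambda_{\min}(M_s).
\end{equation}
The nonsymmetry of $A$ is measured by
$\eta=\|A_s^{-1/2}AA_s^{-1/2}\|\geqslant1$. Blocks of order zero are to be omitted.

Section \ref{Sec2} defines the step counts and proves the lower bounds. The explicit
shifts are constructed in Section \ref{Sec3}, and $d_*$ is determined in Section
\ref{Sec4}. Examples are given in Section \ref{Sec5} and conclusions in Section
\ref{Sec6}.

\section{The MGSS method and its termination indices}\label{Sec2}
By a \emph{shift} we always mean a matrix $\Omega=\diag(H,Q)$ with real SPD blocks.
The iteration matrix of \eqref{mgss} is $\Gamma=I-\mathcal{M}^{-1}\mathcal{A}$. Its
semi-convergence factor $\vartheta(\Gamma)$ is the largest modulus of its
eigenvalues other than $1$.

\begin{definition}\rm
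Let $d(\Omega)$ be the least $k$ such that GMRES, applied to
$\mathcal{M}^{-1}\mathcal{A}u=\mathcal{M}^{-1}b$, finds a solution in at most $k$
steps for every consistent $b$ and every initial guess. Let $s(\Omega)$ be defined
in the same way for the iteration \eqref{mgss}, with $s(\Omega)=\infty$ if there is
no such $k$. The minima of $d(\Omega)$ and $s(\Omega)$ over all shifts are denoted
by $d_*$ and $s_*$.
\end{definition}

Let the columns of $V\in\mathbb{R}^{m\times r}$ be an orthonormal basis of the range
of $Q^{-1/2}B$, and put
\[
\mathcal{T}=\begin{pmatrix}\tilde A&\tilde B^T\\-\tilde B&0\end{pmatrix},\qquad
\tilde A=H^{-1/2}AH^{-1/2},\qquad \tilde B=V^TQ^{-1/2}BH^{-1/2}.
\]
Since $\tilde B$ has full row rank, $\tilde S=\tilde B\tilde A^{-1}\tilde B^T$ is
positive definite. Block elimination shows that $\mathcal{T}$ is nonsingular and
\begin{equation}\label{Tinv}
\mathcal{T}^{-1}=\begin{pmatrix}*&-\tilde A^{-1}\tilde B^T\tilde S^{-1}\\
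\tilde S^{-1}\tilde B\tilde A^{-1}&\tilde S^{-1}\end{pmatrix}.
\end{equation}

\begin{lem}\label{lm1}
The matrix $\Omega^{-1}\mathcal{A}$ is similar to $\diag(\mathcal{T},0_{m-r})$. The
number $d(\Omega)$ is the degree of the minimal polynomial of $\mathcal{T}$, and it
is unchanged if the preconditioner $\mathcal{M}$ is replaced by $\Omega$. The number
$s(\Omega)$ is the least $k$ with $(\mathcal{T}-I)^k=0$. In particular,
$d(\Omega)\leqslant s(\Omega)$.
\end{lem}
\begin{proof}
For the first statement, pass to $\Omega^{-1/2}\mathcal{A}\Omega^{-1/2}$ and
complete $V$ to an orthogonal matrix. The same similarity takes
$\mathcal{M}^{-1}\mathcal{A}$ to $\diag(\mathcal{C},0)$, where
$\mathcal{C}=2(I+\mathcal{T})^{-1}\mathcal{T}$ is nonsingular. The initial
preconditioned residuals fill the range of $\mathcal{M}^{-1}\mathcal{A}$, on which
this matrix acts as $\mathcal{C}$. GMRES ends at the grade of the initial residual,
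and the largest grade is the degree of the minimal polynomial of $\mathcal{C}$. Each
of $\mathcal{C}$ and $\mathcal{T}=(2I-\mathcal{C})^{-1}\mathcal{C}$ is a polynomial
in the other, so their minimal polynomials have the same degree. For the
preconditioner $\Omega$ the argument applies with $\mathcal{T}$ in place of
$\mathcal{C}$. Finally, a step of \eqref{mgss} multiplies the preconditioned
residual by $I-\mathcal{C}=(I+\mathcal{T})^{-1}(I-\mathcal{T})$.
\end{proof}

We distinguish the two conditions
\[
\textrm{(C1)}\quad A^{-1}B^T=A^{-T}B^T,\qquad\qquad \textrm{(C2)}\quad S=S^T.
\]
Clearly (C1) implies (C2).

\begin{lem}\label{lm2}
For every shift, $d(\Omega)\geqslant2$. If $d(\Omega)\leqslant3$, then {\rm(C2)}
holds, and if $d(\Omega)=2$, then {\rm(C1)} holds.
\end{lem}
\begin{proof}
Since $\tilde B\neq0$, the matrix $\mathcal{T}$ is not a multiple of $I$. If
$d(\Omega)\leqslant3$, then
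$\mathcal{T}^{-1}=c_0I+c_1\mathcal{T}+c_2\mathcal{T}^2$ with real $c_j$. Comparing
the $(2,2)$-blocks with \eqref{Tinv} gives
\[
\tilde S^{-1}=c_0I-c_2\tilde B\tilde B^T .
\]
Hence $\tilde S$ is symmetric, and so is $Q^{-1/2}SQ^{-1/2}=V\tilde SV^T$. If
$d(\Omega)=2$, we may take $c_2=0$. The off-diagonal blocks then give
$\tilde A^{-1}\tilde B^T=-c_1\tilde B^T\tilde S=\tilde A^{-T}\tilde B^T$. Multiplying
on the right by $V^T$ and using $\tilde B^TV^T=H^{-1/2}B^TQ^{-1/2}$, we obtain (C1).
\end{proof}

Two reductions will be used in constructing shifts. First, write $B=UB_1$, where
$U\in\mathbb{R}^{m\times r}$ has orthonormal columns and $B_1$ has full row rank. If
$\diag(H,Q_1)$ is a shift for $(A,B_1)$, then $H$ and
\begin{equation}\label{lift}
Q=UQ_1U^T+I-UU^T
\end{equation}
form a shift for $(A,B)$ with the same $\mathcal{T}$, up to similarity. So we may
assume that $m=r$, and then $\mathcal{T}$ is similar to $\Omega^{-1}\mathcal{A}$.
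Second, for nonsingular $G$ and $K$, the substitution
\begin{equation}\label{cong}
(A,B,H,Q)\ \longmapsto\ (G^TAG,\;K^TBG,\;G^THG,\;K^TQK)
\end{equation}
replaces $\Omega^{-1}\mathcal{A}$ by a similar matrix. Neither reduction affects
(C1), (C2) or $\eta$.

\section{Finite termination of the MGSS iterative method}\label{Sec3}
The next lemma is a consequence of the real normal form of a skew-symmetric matrix.
It is in the spirit of \cite{HS,FJ}, and we include the short proof.

\begin{lem}\label{lm3}
For every real positive definite $M$ there is a real nonsingular $G$ such that
$G^TMG=I+N$ with $N^2=0$. If $M$ is symmetric, then $N=0$.
\end{lem}
\begin{proof}
The matrix $M_s^{-1/2}MM_s^{-1/2}-I$ is skew-symmetric. Hence $M$ is congruent to a
direct sum of blocks $(1)$ and
$\left(\begin{smallmatrix}1&\gamma\\-\gamma&1\end{smallmatrix}\right)$, where
$\gamma=0$ if $M$ is symmetric. With $c=(1+\gamma^2)^{-1/2}$ we have
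\[
\begin{pmatrix}1&\gamma c\\0&c\end{pmatrix}^T
\begin{pmatrix}1&\gamma\\-\gamma&1\end{pmatrix}
\begin{pmatrix}1&\gamma c\\0&c\end{pmatrix}
=\begin{pmatrix}1&2\gamma c\\0&1\end{pmatrix}. \qedhere
\]
\end{proof}

We apply this lemma once on $\nul(B)$ and once to the Schur complement. By
\eqref{lift} it is enough to state the construction for $B$ of full row rank.

\begin{alg}\rm\label{Alg1}
Computation of a terminating shift.
\begin{enumerate}
\item Find a basis $Z$ of $\nul(B)$ with $Z^TAZ=I+N_0$ and $N_0^2=0$.
\item Find a nonsingular $Y$ with $Y^TS^TY=2(I+N_1)$ and $N_1^2=0$.
\item Compute $W=A^{-T}B^TY$.
\item Set $H=(ZZ^T+WW^T)^{-1}$ and $Q=BH^{-1}B^T$.
\end{enumerate}
\end{alg}

\begin{thm}\label{Theo1}
Let $A$ be real positive definite and $B\neq0$. The shift given by Algorithm
\ref{Alg1} and \eqref{lift} satisfies $\vartheta(\Gamma)=0$ and
$s(\Omega)\leqslant6$. Moreover, $s(\Omega)\leqslant4$ if {\rm(C2)} holds, and
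$s(\Omega)=2$ if {\rm(C1)} holds.
\end{thm}
\begin{proof}
Let $m=r$. Since $BZ=0$ and $BW=S^TY$ is nonsingular, $G=(Z\ \ W)$ is nonsingular.
Put $K=(BW)^{-T}$. Then $H=(GG^T)^{-1}$ and $Q=(KK^T)^{-1}$ are SPD, and
\eqref{cong} takes both of them to identity matrices. We have
\[
W^TAZ=Y^TBZ=0,\qquad W^TAW=Y^TS^TY,\qquad K^TBG=(0\ \ I).
\]
Therefore, with $E=Z^TAW$, the matrix $\mathcal{T}$ is similar to
\[
\begin{pmatrix}I+N_0&(E\ \ 0)\\0&\mathcal{T}_1\end{pmatrix},\qquad
\mathcal{T}_1=\begin{pmatrix}2I+2N_1&I\\-I&0\end{pmatrix}.
\]
The matrix $\hat N=\diag(N_1,N_1)$ commutes with $\mathcal{T}_1$, and direct
multiplication gives
\[
(\mathcal{T}_1-I)^2=2\hat N\mathcal{T}_1 .
\]
As $\hat N^2=0$, we get $(\mathcal{T}_1-I)^4=0$. A block triangular matrix is
annihilated by the product of polynomials that annihilate its diagonal blocks, so
$(\mathcal{T}-I)^6=0$. By Lemma \ref{lm1}, $s(\Omega)\leqslant6$, and $\Gamma$ has
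no eigenvalues other than $0$ and $1$.

Under (C2), the matrix $N_1$ is symmetric with $N_1^2=0$, so $N_1=0$. Then
$(\mathcal{T}_1-I)^2=0$ and $(\mathcal{T}-I)^4=0$. Under (C1) we also have
$E=Z^TAA^{-1}B^TY=0$, so $(\mathcal{T}-I)^2=0$. Lemma \ref{lm2} excludes
$s(\Omega)<2$.
\end{proof}

The freedom in $H$ is essential here. Suppose that $H^{-1}A$ has simple eigenvalues,
for instance with $H=\alpha I$ as in the GSS method or $H=\alpha(A+A^T)$ as in
\cite{SR}. In an eigenspace of $\mathcal{T}$, the vectors $(x;y)$ with $\tilde Bx=0$
form a subspace of codimension at most $r$. The nonzero ones have $y=0$, with $x$ an
eigenvector of $\tilde A$. Thus every eigenvalue of $\mathcal{T}$ has at most $r+1$
Jordan blocks, and $d(\Omega)\geqslant(n+r)/(r+1)$ for every $Q$.

\section{Minimal polynomial of the preconditioned matrix}\label{Sec4}
In this section we attain the lower bounds of Lemma \ref{lm2}. The plan is to
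separate the spectrum into $n$ large and $r$ small eigenvalues, and to reduce each
group to two points. The separation uses the decoupling transformation familiar from
singular perturbation theory \cite{KKO}.

\begin{lem}\label{lm4}
Let $H$, $Q$ and $X$ be nonsingular, not necessarily symmetric, and suppose that
\begin{equation}\label{ric}
A=X+HX^{-1}B^TQ^{-1}B .
\end{equation}
Then $\diag(H,Q)^{-1}\mathcal{A}$ is similar to a block triangular matrix with
diagonal blocks $H^{-1}X$ and $Q^{-1}BX^{-1}B^T$.
\end{lem}
\begin{proof}
Put $L=X^{-1}B^T$. Since $H^{-1}A=H^{-1}X+LQ^{-1}B$, we have
\[
\begin{pmatrix}I&L\\0&I\end{pmatrix}
\begin{pmatrix}H^{-1}A&H^{-1}B^T\\-Q^{-1}B&0\end{pmatrix}
\begin{pmatrix}I&-L\\0&I\end{pmatrix}
=\begin{pmatrix}H^{-1}X&0\\-Q^{-1}B&Q^{-1}BL\end{pmatrix}. \qedhere
\]
\end{proof}

We would like to choose $H$ from $X$ and $Q$ from $BX^{-1}B^T$ as in Lemma
\ref{lm3}, and then solve \eqref{ric} by Brouwer's theorem. However, the normal form
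used in Lemma \ref{lm3} does not depend continuously on the matrix. We therefore
treat the subspaces that define it as additional unknowns.

Let $\mathcal{G}_k$ be the compact manifold of real orthogonal projectors of order
$k$ and rank $p=\lfloor k/2\rfloor$. Its dimension is $p(k-p)$. For
$P\in\mathcal{G}_k$ put $P^\perp=I-P$, and for a positive definite $M$ of order $k$
put
\[
\Theta(P,M)=P(M-M^T)P+P^\perp(M^{-1}-M^{-T})P^\perp .
\]
Let $Y_1$ and $Y_2$ be bases of the ranges of $P$ and $M^{-T}P^\perp$. For
$\alpha,\beta>0$ define
\[
F_{\alpha,\beta}(P,M)=\alpha Y_1(Y_1^TM_sY_1)^{-1}Y_1^T
+\beta Y_2(Y_2^TM_sY_2)^{-1}Y_2^T .
\]
This matrix does not depend on the bases, and it is continuous in $(P,M)$.

\begin{lem}\label{lm5}
The matrix $F=F_{\alpha,\beta}(P,M)$ is SPD, and $F\preceq(\alpha+\beta)M_s^{-1}$.
If $\Theta(P,M)=0$, then $(FM-\alpha I)(FM-\beta I)=0$.
\end{lem}
\begin{proof}
Choose the bases so that $Y_1^TM_sY_1=\alpha I$ and $Y_2^TM_sY_2=\beta I$. Then
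$F=GG^T$ with $G=(Y_1\ \ Y_2)$. Write $Y_2=M^{-T}Y_0$, where $Y_0$ is a basis of the
range of $P^\perp$. Since $Y_2^TMY_1=Y_0^TY_1=0$, the matrix $G^TMG$ is block upper
triangular with positive definite diagonal blocks. Hence $G$ is nonsingular and $F$
is SPD. The bound holds because each matrix
$M_s^{1/2}Y_i(Y_i^TM_sY_i)^{-1}Y_i^TM_s^{1/2}$ is an orthogonal projector.

If $\Theta(P,M)=0$, then $Y_1^TMY_1$ and $Y_2^TMY_2=Y_0^TM^{-T}Y_0$ are symmetric,
so they equal $\alpha I$ and $\beta I$. The last assertion follows, since $FM$ is
similar to $G^TMG$.
\end{proof}

\begin{lem}\label{lm6}
Let $\mathcal{D}$ be a closed ball of positive radius in a finite-dimensional real
normed space $\mathbb{V}$, and let
$\mathcal{G}=\mathcal{G}_{k_1}\times\cdots\times\mathcal{G}_{k_\ell}$. Assume that
$\Phi$ is a continuous map from $\mathcal{G}\times\mathcal{D}$ into the interior of
$\mathcal{D}$. For $1\leqslant i\leqslant\ell$, let $M_i(X)$ be a positive definite
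matrix of order $k_i$ that depends continuously on $X\in\mathcal{D}$. Then there is
a point $(P_1,\ldots,P_\ell,X)$ with
\[
\Phi(P_1,\ldots,P_\ell,X)=X,\qquad \Theta(P_i,M_i(X))=0\quad(1\leqslant i\leqslant\ell).
\]
\end{lem}
\begin{proof}
Let $\xi_k$ be the vector bundle over $\mathcal{G}_k$ whose fibre at $P$ is
\[
\{(C,v):\ C^T=-C,\ CP=PC,\ Pv=v\}.
\]
Since $k-2p\in\{0,1\}$, its rank is
$\binom p2+\binom{k-p}2+p=p(k-p)=\dim\mathcal{G}_k$.

We first exhibit a section of $\xi_k$ with exactly one zero. Let $J$ be block
diagonal with the blocks
$\left(\begin{smallmatrix}0&j\\-j&0\end{smallmatrix}\right)$, $j=1,\ldots,p$,
followed by a zero if $k$ is odd. Let $e=e_2+e_4+\cdots+e_{2p}$, where the $e_j$ are
the coordinate vectors. With $R=2P-I$, define
\[
\tau_k(P)=\left(PJP+P^\perp JP^\perp,\;Pe\right)
=\left(\tfrac12R(RJ+JR),\;Pe\right).
\]
Suppose that $\tau_k(P)=0$. Then $R$ anticommutes with $J$. It therefore commutes
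with $J^2$, and so it has the same block diagonal form as $J$. Each of its
$2\times2$ blocks has trace zero, so the corresponding block of $P$ has rank one. As
$\rank(P)=p$, the last diagonal entry of $P$ vanishes when $k$ is odd. Now $Pe=0$
forces every $2\times2$ block of $P$ to be $\diag(1,0)$. Conversely, this projector
is a zero of $\tau_k$.

This zero is nondegenerate. A tangent vector $\dot P$ is symmetric and anticommutes
with the diagonal matrix $R$, so its diagonal is zero. The derivative of $\tau_k$
maps it to $(R(\dot PJ+J\dot P),\dot Pe)$. If this vanishes, then $\dot P$ is block
diagonal as before, and $\dot Pe=0$ gives $\dot P=0$.

Now consider the bundle $\xi_{k_1}\oplus\cdots\oplus\xi_{k_\ell}\oplus\mathbb{V}$
over $\mathcal{G}\times{\rm int}\,\mathcal{D}$. Its rank equals the dimension of the
base. With $X_0$ the centre of $\mathcal{D}$, it has the sections
\begin{align*}
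\Psi_0&=\big(\tau_{k_1}(P_1),\ldots,\tau_{k_\ell}(P_\ell),\;X-X_0\big),\\
\Psi_1&=\big((\Theta(P_1,M_1(X)),0),\ldots,(\Theta(P_\ell,M_\ell(X)),0),\;X-\Phi\big).
\end{align*}
The section $\Psi_0$ has exactly one zero, which is nondegenerate. At a zero of
$(1-t)\Psi_0+t\Psi_1$, $0\leqslant t\leqslant1$, we have $X=(1-t)X_0+t\Phi$. Hence
all these zeros lie in one compact subset of the base.

It follows from the homotopy invariance of the number of zeros modulo two
\cite[Chapter 5]{Hirsch} that $\Psi_1$ has a zero. Indeed, if it had none, the
homotopy could be approximated by a smooth one, transverse to the zero section, that
starts at $\Psi_0$, ends at a section without zeros and still has a compact zero
set. That set would be a compact one-dimensional manifold with a single boundary
point, which is impossible.
\end{proof}

\begin{thm}\label{Theo2}
Let $A$ be real positive definite and $B\neq0$. Let $\mu_1,\ldots,\mu_4$ be positive
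numbers, not necessarily distinct, such that
\begin{equation}\label{gap}
(\mu_3+\mu_4)\left(\frac1{\mu_1}+\frac1{\mu_2}\right)\leqslant\frac1{25\eta^3}.
\end{equation}
{\rm(i)} There is a shift for which $\prod_{j=1}^4(\mathcal{T}-\mu_jI)=0$.\\
{\rm(ii)} If $S$ is symmetric, there is a shift for which
$\prod_{j=1}^3(\mathcal{T}-\mu_jI)=0$.\\
In both cases the shift can be chosen so that
\begin{equation}\label{equiv}
\frac{4}{5(\mu_1+\mu_2)}\,A_s\preceq H\preceq
3\eta^2\left(\frac1{\mu_1}+\frac1{\mu_2}\right)A_s .
\end{equation}
\end{thm}
\begin{proof}
By \eqref{lift} and \eqref{cong} we may assume that $m=r$, $A_s=I$ and $BB^T=I$.
Then $\|A\|=\eta$ and $\|A^{-1}\|\leqslant1$. Let
\[
\mathcal{D}=\{X\in\mathbb{R}^{n\times n}:\ \|X-A\|\leqslant\tfrac15\},\qquad
S_X=BX^{-1}B^T .
\]
For $X\in\mathcal{D}$ we have, using \eqref{inv},
\begin{equation}\label{est}
X_s\succeq\tfrac45I,\qquad \|X\|\leqslant\tfrac65\eta,\qquad
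(S_X)_s\succeq\tfrac{5}{9\eta^2}I .
\end{equation}

(i) For $P_1\in\mathcal{G}_n$, $P_2\in\mathcal{G}_r$ and $X\in\mathcal{D}$, define
SPD matrices $H$ and $Q$ by
\[
H^{-1}=F_{\mu_1,\mu_2}(P_1,X),\qquad Q^{-1}=F_{\mu_3,\mu_4}(P_2,S_X),
\]
and put
\[
\Lambda=\frac{(\mu_1+\mu_2)I-XH^{-1}}{\mu_1\mu_2},\qquad
\Phi(P_1,P_2,X)=A-\Lambda B^TQ^{-1}B .
\]
Lemma \ref{lm5} and \eqref{est} give $\|H^{-1}\|\leqslant\frac54(\mu_1+\mu_2)$ and
\[
\|Q^{-1}\|\leqslant\tfrac95\eta^2(\mu_3+\mu_4),\qquad
\|\Lambda\|\leqslant\left(1+\tfrac32\eta\right)\frac{\mu_1+\mu_2}{\mu_1\mu_2}
\leqslant\tfrac52\eta\left(\frac1{\mu_1}+\frac1{\mu_2}\right).
\]
Hence, by \eqref{gap}, $\|\Phi-A\|\leqslant\frac9{50}<\frac15$. We apply Lemma
\ref{lm6} with $M_1(X)=X$ and $M_2(X)=S_X$. At the point so obtained, Lemma
\ref{lm5} yields
\[
(H^{-1}X-\mu_1I)(H^{-1}X-\mu_2I)=0,\qquad
(Q^{-1}S_X-\mu_3I)(Q^{-1}S_X-\mu_4I)=0 .
\]
The first identity also holds for the similar matrix $XH^{-1}$, and shows that
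$\Lambda=(XH^{-1})^{-1}=HX^{-1}$. So the equation $\Phi=X$ is exactly \eqref{ric},
and (i) follows from Lemma \ref{lm4}. The bounds on $\|H^{-1}\|$ and on
$\|H\|\leqslant\|\Lambda\|\,\|X\|$ give \eqref{equiv}.

(ii) We repeat the argument without $P_2$, taking $Q=\mu_3^{-1}S_X$. This matrix is
positive definite, although it is not yet known to be symmetric. By \eqref{inv} and
\eqref{est}, $\|Q^{-1}\|\leqslant\frac95\eta^2\mu_3$, so the estimate for $\Phi$
remains valid. Lemmas \ref{lm4}--\ref{lm6} provide $X\in\mathcal{D}$ and an SPD
matrix $H$ satisfying \eqref{equiv}, such that
$\hat{\mathcal{T}}=\diag(H,Q)^{-1}\mathcal{A}$ is annihilated by
\[
(t-\mu_1)(t-\mu_2)(t-\mu_3)=t^3-c_1t^2+c_2t-c_3 .
\]
It remains to prove that $Q$ is symmetric. The $(2,2)$-block of the identity
$c_3\hat{\mathcal{T}}^{-1}=\hat{\mathcal{T}}^2-c_1\hat{\mathcal{T}}+c_2I$ reads
\[
c_3S^{-1}Q=-Q^{-1}BH^{-1}B^T+c_2I .
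\]
Thus $c_3QS^{-1}Q-c_2Q=-BH^{-1}B^T$ is symmetric. As $S$ is SPD, we may put
$R=S^{-1/2}QS^{-1/2}$, and then $c_3R^2-c_2R$ is symmetric. The vanishing of its
skew-symmetric part means that $C=R-R^T$ satisfies
\begin{equation}\label{lyap}
DC+CD=0,\qquad D=R_s-\frac{c_2}{2c_3}I .
\end{equation}
We show that $D$ is positive definite. Given $y\in\mathbb{R}^r$, let
$v=X^{-1}B^Ty$ and $w=A^{-1}B^Ty=A^{-1}Xv$. Since $\|A^{-1}X\|\leqslant\frac65$,
\[
y^TS_Xy=v^TXv\geqslant\tfrac45\|v\|^2\geqslant\tfrac59\|w\|^2=\tfrac59\,y^TSy .
\]
Hence $R_s\succeq\frac{5}{9\mu_3}I$. On the other hand, \eqref{gap} gives
\[
\frac{c_2}{2c_3}=\frac1{2\mu_3}\left(1+\frac{\mu_3}{\mu_1}+\frac{\mu_3}{\mu_2}\right)
\leqslant\frac{13}{25\mu_3}<\frac5{9\mu_3}.
\]
So $D$ is SPD, and the Lyapunov equation \eqref{lyap} forces $C=0$. Therefore $Q$ is
SPD.
\end{proof}

\begin{thm}\label{Theo3}
Let $A$ be real positive definite and $B\neq0$. Then
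\[
d_*=\begin{cases}
2,&\textrm{if }A^{-1}B^T=A^{-T}B^T,\\
3,&\textrm{if }A^{-1}B^T\neq A^{-T}B^T\textrm{ and }BA^{-1}B^T\textrm{ is symmetric},\\
4,&\textrm{if }BA^{-1}B^T\textrm{ is not symmetric},
\end{cases}
\]
and $d_*\leqslant s_*\leqslant2d_*-2$. The number $d_*$ is also the least number of
GMRES steps that an SPD block diagonal preconditioner for \eqref{eq1} can guarantee.
\end{thm}
\begin{proof}
The lower bounds for $d_*$ are in Lemma \ref{lm2}. The upper bounds follow from
Lemma \ref{lm1}, with Theorem \ref{Theo1} in the first case and Theorem \ref{Theo2}
in the other two. The remaining statements follow from Theorem \ref{Theo1} and
Lemma \ref{lm1}.
\end{proof}

In particular, with a suitable shift, one cycle of the GMRES($5$) method used in
\cite{SR} solves \eqref{eq1}. If the $\mu_j$ in Theorem \ref{Theo2}(i) are distinct,
then $\mathcal{M}^{-1}\mathcal{A}$ is diagonalizable and its nonzero eigenvalues lie
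among the four real numbers $2\mu_j/(1+\mu_j)$. When $S\neq S^T$, all four occur by
Lemma \ref{lm2}. The Krylov method can also be replaced by a cycle of parameters, as
is customary for alternating direction methods.

\begin{cor}\label{Cor1}
Let $A$ be real positive definite, $B\neq0$ and
$0<\varepsilon\leqslant1/(100\eta^3)$. There is a shift $\Omega$ such that four
steps of \eqref{mgss}, with the shifts
$\Omega,\varepsilon\Omega,\Omega,\varepsilon\Omega$, give a solution of \eqref{eq1}
from every initial guess. If $A-A^T$ is nonsingular and $r>n/2$, then no sequence of
three shifts, proportional or not, has this property.
\end{cor}
\begin{proof}
Take $\mu_1=\mu_2=1$ and $\mu_3=\mu_4=\varepsilon$ in Theorem \ref{Theo2}(i). In the
coordinates of Lemma \ref{lm1}, the iteration matrix for the shift $\mu\Omega$ is
$\diag((\mu I+\mathcal{T})^{-1}(\mu I-\mathcal{T}),I)$. So the four steps take every
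error into $\nul(\mathcal{A})$.

For any shift, $\Gamma(x;y)=0$ is equivalent to
\begin{equation}\label{ker}
y=-Q^{-1}Bx,\qquad Ax=(H+B^TQ^{-1}B)x .
\end{equation}
Any two solutions $x,x'$ of the second equation satisfy $x^T(A-A^T)x'=0$. If $A-A^T$
is nonsingular, it follows that $\dim\nul(\Gamma)\leqslant n/2$. Termination in
three steps means that $\mathcal{A}\Gamma_3\Gamma_2\Gamma_1=0$. Counting nullities
then gives $n+m\leqslant(m-r)+3n/2$, that is, $r\leqslant n/2$.
\end{proof}

\section{Examples}\label{Sec5}
The first two examples can be checked by hand. In both, $A$ is unit upper
triangular, $B$ is a singular diagonal matrix with entries $0$ and $1$, and
\begin{equation}\label{exshift}
H=I-\tfrac12B,\qquad Q=I+B .
\end{equation}
The nonzero eigenvalues of $\Omega^{-1}\mathcal{A}$ are the nonzero roots of
$\det(\mu^2H-\mu A+B^TQ^{-1}B)$. This matrix is triangular, with diagonal entries
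$\mu(\mu-1)$ and $\frac12(\mu-1)^2$, so $\mathcal{T}-I$ is nilpotent. Since
$H+B^TQ^{-1}B=I$, \eqref{ker} shows that it has $\dim\nul(A-I)$ Jordan blocks.

\begin{example}\rm
Let
\[
A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
A^{-1}-A^{-T}=e_2e_1^T-e_1e_2^T .
\]
The third coordinate decouples from the first two, and each part contributes one
Jordan block. The three cases of Theorem \ref{Theo3} occur as follows, and the shift
\eqref{exshift} is optimal in each of them.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$B$&(C1)&(C2)&Jordan blocks of $\mathcal{T}$&$d_*=s_*$\\ \hline
$\diag(0,0,1)$&yes&yes&$2,\ 2$&$2$\\
$\diag(0,1,0)$&no&yes&$3,\ 1$&$3$\\
$\diag(1,1,0)$&no&no&$4,\ 1$&$4$\\ \hline
\end{tabular}
\end{center}
\end{example}

\begin{example}\rm
Let $A$ be the $4\times4$ upper bidiagonal matrix with ones on both diagonals, and
let $B=\diag(0,0,1,1)$. Algorithm \ref{Alg1}, with $Z=(e_1\ \ e_2)$ and
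$W=\sqrt2\,(e_3\ \ e_4)$, produces the shift \eqref{exshift}. Here $\mathcal{T}$ has
a single Jordan block of order six, so the bound of Theorem \ref{Theo1} cannot be
lowered for this algorithm. By Theorem \ref{Theo3}, another shift makes GMRES end in
four steps.
\end{example}

\begin{example}\rm
Consider a conforming finite element discretization of the Oseen equations with
viscosity $\nu$, a bounded divergence-free wind $w$ and Dirichlet boundary
conditions. Then $A_s$ is $\nu$ times the discrete vector Laplacian. If $c_P$ is the
Poincar\'e constant of the domain, the convection form is bounded by
$c_P\|w\|_\infty\|\nabla u\|_{L^2}\|\nabla v\|_{L^2}$, and so
\[
\eta^2\leqslant1+\left(c_P\|w\|_\infty/\nu\right)^2 .
\]
Condition \eqref{gap} does not involve $B$. Hence the same four eigenvalues can be
prescribed on all grids, without any inf-sup condition. By \eqref{equiv}, the
matrices $H$ are then spectrally equivalent, uniformly in the mesh size, to the
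matrix $A+A^T$ on which the experiments of \cite{SR} are based.
\end{example}

\section{Conclusion}\label{Sec6}
For real consistent saddle point problems with a positive definite $(1,1)$-block,
$B\neq0$ and a zero $(2,2)$-block, suitable SPD shifts make the MGSS method a direct
method. We have determined the optimal number of preconditioned GMRES steps for
every such problem. It is at most four, and it equals four precisely when the Schur
complement is nonsymmetric. For the stationary iteration with one fixed shift, the
optimal semi-convergence factor is zero and six steps suffice. We have not
determined $s_*$ in general. Theorem \ref{Theo2} does not decide it, because
\eqref{gap} excludes $\mu_1=\cdots=\mu_4=1$, and we leave open whether $s_*=d_*$
always holds.

\end{document}
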